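# WHAT TELESCOPING BUYS IN NETWORK CHANGE-POINT LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change in a Bernoulli network sequence is harder to locate when its direction is unknown. Anonymous (2027) quantifies this by the minimax lower bound $\min\{T,\ \rho/\delta^2+D\rho^2/(T\delta^4)\}$, and by its analogue for aligned aggregations. We give a shorter proof of both bounds, over their full parameter range and with explicit constants. The Kullback–Leibler divergences between mixtures with successive change locations add up exactly. One standard second-moment bound on their total therefore produces a pair of locations that is hard to distinguish. No posterior calculation or distinction between signal regimes is needed. A separate elementary argument shows that cell sums attain the bound without logarithmic factors.

## 1 INTRODUCTION

Lower bounds for change-point localization usually compare two nearby locations. When the jump direction is randomized, both hypotheses are mixtures, and their likelihood ratio has a mixture in the denominator. Detection bounds are easier because they compare a mixture with a product law. We show that the detection calculation is enough for localization.

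Consider $T$ snapshots with $D$ possible edges, edge probabilities at most $\rho$, and a jump of Frobenius norm $\delta$. The main theorem of Anonymous (2027, Theorem 6) bounds the minimax localization risk below by a constant multiple of

$$\min\left\{T,\ \frac{\rho}{\delta^2}+\frac{D\rho^2}{T\delta^4}\right\}. \tag{1}$$

Theorem 7 of that paper replaces $D$ by $d$ when the means are constant on $d$ known cells of edges.

**Contributions.** We prove both lower bounds together (Theorem 2). The whole proof is in Appendix A. It consists of a two-sentence identity, a second moment, and the pigeonhole principle, and its only outside inputs are the inequalities of Jensen and Pinsker. The original Theorem 7 also asserts that cell sums attain the rate up to logarithms. To cover that clause, Appendix B proves it without the logarithms (Proposition 3). The lower bound does not use Appendix B.

**Related work and scope.** The closest work is Anonymous (2027, Appendices C and D.2), which contains the only earlier proof of Theorem 2 known to us. We take the statement and the random-sign prior from it, and compare the proofs in Section 4. Wang & Shao (2023) obtain the scale of the dimension term as the asymptotic error of a U-statistic estimator. Two-point bounds of the scalar type appear in Wang & Samworth (2018) and Verzelen et al. (2023). Pilliat et al. (2023) ask for the localization rates between detection and the scalar regime. A recent preprint (arXiv:2612.49789) studies exact recovery and dating error for sparse changes in panels, which we do not treat.

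Our ingredients are classical. The second-moment calculation is Ingster's (Ingster & Suslina, 2003), used for change-point detection by Liu et al. (2021). The last step is Le Cam's two-point argument (see Tsybakov, 2009). The identity is an instance of the chain rule for relative entropy, or of the Pythagorean relation of Csiszár (1975). Bounding a cumulative divergence and then averaging its increments is familiar from Yang & Barron (1999), and Lai (1998) selects a time window by pigeonhole in sequential detection. Our contribution is to apply these devices across candidate change locations, where they remove the need to estimate any divergence between two mixtures directly.

## 2 MODEL AND DIVERGENCE IDENTITY

The observations $Y_1,\dots,Y_T\in\{0,1\}^D$ have mutually independent entries. Their mean is $p_1$ up to time $\tau$ and $p_2$ afterwards, and $\delta^2=2\|p_2-p_1\|^2$. For a fixed $\eta\in(0,1/2)$, the admissible locations are

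$$\mathcal K_\eta=\{k:\eta T\le k\le(1-\eta)T,\ 2\le k\le T-2\}=\{m,\dots,T-m\},\qquad m=\max\{\lceil\eta T\rceil,2\}.$$

Fix a partition of the edges into $d$ nonempty cells, with sizes $N_b$ and smallest size $N_{\min}$. Let $\mathcal Q_d(\rho,\delta)$ be the class of laws with $\tau\in\mathcal K_\eta$, cell-constant means $p_1,p_2\in[\rho/2,\rho]^D$, and jump exactly $\delta$. Singleton cells give the unrestricted class, with $d=D$ and $N_{\min}=1$.

To define the mixtures, fix $p\in(0,1)$ and a finitely supported random vector $\Delta$ with $0<p+\Delta_e<1$ for every edge $e$. For $0\le k\le T$, let $M_k$ be the law of the data when we draw $\Delta$ once, then use mean $p\mathbf 1$ through time $k$ and mean $p\mathbf 1+\Delta$ afterwards. Thus $P=M_T$ is the product law with no change. All these laws are positive on the finite sample space. Write

$$L_k=\frac{dM_k}{dP},\qquad h_k=\mathrm{KL}(M_k\|P).$$

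**Lemma 1** (Additivity over locations)**.** *For $0\le j\le k\le T$,*

$$\mathrm{KL}(M_j\|M_k)=h_j-h_k. \tag{2}$$

*In particular, $h_0\ge h_1\ge\dots\ge h_T=0$.*

## 3 MINIMAX DIFFICULTY AND ATTAINMENT

Set

$$R_d=\min\left\{T,\ \frac{\rho}{\delta^2}+\frac{d\rho^2}{T\delta^4}\right\}.$$

**Theorem 2** (Two-term lower bound; Anonymous, 2027, Theorems 6–7)**.** *Let $0<\rho\le1/2$ and $0<\delta\le\rho\sqrt{2dN_{\min}}/4$. If $R_d\ge 22/(1-2\eta)$, then*

$$\inf_{\widehat\tau}\ \sup_{Q\in\mathcal Q_d(\rho,\delta)}\mathbb E_Q|\widehat\tau-\tau|\ \ge\ \frac{1-2\eta}{56}\,R_d. \tag{3}$$

With singleton cells this is the original Theorem 6, with $C_\eta=22/(1-2\eta)$ and $c_\eta=(1-2\eta)/56$. With general cells it is the lower bound of the original Theorem 7.

**Proof mechanism.** With one random sign per cell, the second moment gives $h_0\le d\log\cosh x$, where $x\asymp T\delta^2/(d\rho)$. The inequality $\log\cosh x\le\min\{x,x^2/2\}$ then gives $h_0\le3T/R_d$. Its linear branch supplies the scalar term, and its quadratic branch supplies the dimension term. Now cross $\mathcal K_\eta$ in about $6T/R_d$ equal steps. By (2), the divergences of the steps sum to at most $h_0$, so one of them is at most $1/2$. That step has length of order $R_d$.

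**Proposition 3** (Attainment by cell sums)**.** *Suppose $\mathcal K_\eta$ is nonempty. There is an estimator, computed from $\eta$ and the normalized cell sums alone, such that*

$$\mathbb E|\widehat\tau-\tau|\le C\eta^{-2}R_d$$

*whenever $\tau\in\mathcal K_\eta$, the means $p_1,p_2\in[0,\rho]^D$ are cell-constant, and the jump is $\delta>0$. The constant $C$ is universal.*

Under the hypotheses of Theorem 2, the minimax risk is therefore of exact order $R_d$. The condition $N_{\min}T\rho\gtrsim\log(eT)$ in the original attainment statement is not needed.

## 4 WHAT THE IDENTITY REPLACES

The original proof fixes two locations and conditions on the snapshots that follow both. It then takes four steps:

1. It computes the conditional chi-square divergence of the intervening block in terms of the posterior mean of each sign.
2. It bounds the even and odd parts of the resulting binomial expansions.
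3. It controls the posterior mean by mutual information, using an additional application of Pinsker's inequality and a variational bound.
4. It switches to a second, deterministic prior at strong signal, since the preceding estimates are made only at weak signal.

None of these steps occurs here. The only divergence we estimate is $h_0$, whose reference law is a product, and one prior serves at every signal strength. The effect of learning the direction from later snapshots is already included in the difference $h_j-h_k$, so it never has to be computed.

## 5 DISCUSSION

The two terms in (1) have a common source: they are the linear and quadratic regimes of $\log\cosh$. Lemma 1 also explains why a detection calculation remains useful well above the detection boundary. A large $h_0$ no longer obstructs detection, but it still limits the number of successive locations that can be reliably distinguished to order $h_0$.

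**Limitations.** The pigeonhole step finds a hard pair of locations without identifying it, which suffices for a minimax bound. Lemma 1 requires the prior to keep the pre-change law fixed. Proposition 3 concerns the expected error of a sample-splitting estimator. It does not reprove the exponential tail bounds that Anonymous (2027) obtains for the corrected contrast.

## A PROOF OF THE LOWER BOUND

### A.1 Proof of Lemma 1

The ratio $L_k$ depends only on $Y_{k+1},\dots,Y_T$, and these snapshots have the same law under $M_j$ and $M_k$ because they are post-change under both. Hence

$$\mathrm{KL}(M_j\|M_k)=\mathbb E_{M_j}\log L_j-\mathbb E_{M_j}\log L_k=h_j-\mathbb E_{M_k}\log L_k=h_j-h_k.\qquad\square$$

### A.2 Proof of Theorem 2

Take $p=3\rho/4$, so that $v=p(1-p)\ge\rho/3$. Draw independent uniform signs $S_1,\dots,S_d$, and put $\Delta_e=S_b\,\delta/\sqrt{2dN_b}$ for $e$ in cell $b$. Then $|\Delta_e|\le\rho/4$ and $2\|\Delta\|^2=\delta^2$. Thus, for $k\in\mathcal K_\eta$, the law $M_k$ is a mixture of members of $\mathcal Q_d(\rho,\delta)$ with $\tau=k$.

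**The total divergence.** Given $\Delta$, a post-change entry $y$ has likelihood ratio $1+\Delta_e(y-p)/v$. Let $\Delta'$ be an independent copy of $\Delta$. The product of the ratios for $\Delta$ and $\Delta'$ has $P$-mean $1+\Delta_e\Delta'_e/v>0$. With $x=T\delta^2/(2dv)$, it follows that

$$\mathbb E_PL_0^2=\mathbb E\prod_e\Big(1+\frac{\Delta_e\Delta'_e}{v}\Big)^T\le\mathbb E\exp\Big(x\sum_{b=1}^dS_bS'_b\Big)=(\cosh x)^d.$$

Jensen's inequality gives $h_0\le\log\mathbb E_{M_0}L_0=\log\mathbb E_PL_0^2$. Since $\log\cosh x\le\min\{x,x^2/2\}$,

$$h_0\le\min\left\{\frac{T\delta^2}{2v},\ \frac{T^2\delta^4}{8dv^2}\right\}\le\frac{3T/2}{\max\{\rho/\delta^2,\ d\rho^2/(T\delta^4)\}}\le\frac{3T}{R_d}. \tag{4}$$

**A hard pair.** Let $J=\lceil6T/R_d\rceil$ and $u=\lfloor(T-2m)/J\rfloor$. We have $m\le\eta T+2$, and $R_d\le T$ gives $J\le7T/R_d$. The hypothesis $(1-2\eta)R_d\ge22$ therefore yields

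$$u\ge\frac{(1-2\eta)R_d-4}{7}-1\ge\frac{(1-2\eta)R_d}{14}. \tag{5}$$

The locations $k_i=m+iu$, $0\le i\le J$, lie in $\mathcal K_\eta$. By Lemma 1 and (4),

$$\sum_{i=1}^J\mathrm{KL}(M_{k_{i-1}}\|M_{k_i})=h_{k_0}-h_{k_J}\le h_0\le\frac J2.$$

So some admissible $j$ and $k=j+u$ satisfy $\mathrm{KL}(M_j\|M_k)\le1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}(M_j,M_k)\le1/2$.

**The risk.** Every estimator satisfies $|\widehat\tau-j|+|\widehat\tau-k|\ge u$. Therefore

$$\mathbb E_{M_j}|\widehat\tau-j|+\mathbb E_{M_k}|\widehat\tau-k|\ge u\sum_y\min\{M_j(y),M_k(y)\}=u\{1-\mathrm{TV}(M_j,M_k)\}\ge\frac u2.$$

Each term on the left is an average of risks over $\mathcal Q_d(\rho,\delta)$. The worst-case risk is thus at least $u/4$, and (5) gives (3). $\square$

## B PROOF OF THE ATTAINMENT STATEMENT

We learn the jump direction from the two ends of the sequence and locate the change in the projected data. Projection on an independently estimated direction follows Wang & Samworth (2018), and inner products of independent samples are used for networks by Wang et al. (2021). The constant-mean end blocks are also noted in arXiv:2612.49789.

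### B.1 A last-crossing bound

Bounds of the following kind are due to Chow & Lai (1975). We include a proof, using the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma 4** (Last crossing)**.** *Let $W_k=\xi_1+\dots+\xi_k$, where the $\xi_i$ are i.i.d. with mean zero and variance $\sigma^2$. Then $\Lambda=\sup\{k\ge0:|W_k|\ge k\}$ satisfies $\mathbb E\Lambda\le192\sigma^2$.*

*Proof.* Let $s$ range over $1,2,4,\dots$, and let $E_s=\{\max_{k\le2s}|W_k|\ge s\}$. A crossing at a time $k\in[s,2s)$ implies $E_s$, so $\Lambda\le\sum_s2s\mathbf 1_{E_s}$.

Suppose $E_s$ occurs and $|\xi_i|<s/3$ for all $i\le2s$. When $|W_k|$ first reaches $s/3$, it is still below $2s/3$. The walk restarted at that time must then move by at least $s/3$ within $2s$ steps. The restarted walk is an independent copy of $W$, and Kolmogorov's inequality gives $\mathbb P(\max_{k\le 2s}|W_k|\ge s/3)\le 18\sigma^2/s$. Hence

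$$\mathbb P(E_s)\le2s\,\mathbb P(3|\xi_1|\ge s)+\min\{1,18\sigma^2/s\}^2.$$

For $a\ge0$, geometric summation gives $\sum_{s\le a}s^2\le4a^2/3$ and $\sum_ss\min\{1,a/s\}^2\le4a$. Therefore $\mathbb E\Lambda\le48\sigma^2+144\sigma^2$. $\square$

### B.2 Proof of Proposition 3

Let $X_t=(N_b^{-1/2}\sum_{e\in b}Y_{t,e})_{b\le d}$, with regime means $\mu_1$ and $\mu_2$. Then $\mathrm{Cov}(X_t)\preceq\rho I$. If the jump equals $a_b$ on cell $b$, then

$$\kappa^2:=\|\mu_2-\mu_1\|^2=\sum_bN_ba_b^2=\delta^2/2,$$

so the map preserves every aligned jump.

**The estimator.** The first $m$ snapshots are pre-change, and the last $m$ are post-change. Put $r=\lfloor m/2\rfloor\ge\eta T/3$. Let $A,A'$ be the averages of $X_t$ over two fixed disjoint sets of $r$ times among the first $m$. Define $B,B'$ in the same way from the last $m$. Set

$$w=B-A,\qquad z=\frac{A'+B'}2,\qquad Z_t=\langle w,X_t-z\rangle,\qquad\widehat\tau\in\arg\min_{k\in\mathcal K_\eta}\sum_{m<t\le k}Z_t.$$

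The vectors $w$, $z$ and $X_t$, $m<t\le T-m$, are independent. Moreover, $\mathrm{Cov}(w)\preceq2\rho I/r$ and $\mathrm{Cov}(z)\preceq\rho I/(2r)$. In particular,

$$V:=\frac{\rho\,\mathbb E\|w\|^2}{\kappa^4}\le\frac{\rho}{\kappa^2}+\frac{2d\rho^2}{r\kappa^4}\le\frac{2\rho}{\delta^2}+\frac{24\,d\rho^2}{\eta T\delta^4}. \tag{6}$$

**The drifts.** Given $(w,z)$, the scanned scores $Z_t$ in regime $j$ are i.i.d., with mean $g_j=\langle w,\mu_j-z\rangle$ and variance at most $\rho\|w\|^2$. Independence gives $\mathbb Eg_1=-\kappa^2/2$ and $\mathbb Eg_2=\kappa^2/2$. Conditioning on $w$ and using $\kappa^2\le\mathbb E\|w\|^2$, we obtain

$$\mathrm{Var}(g_j)\le\frac{\rho\kappa^2}{2r}+\frac{\rho\,\mathbb E\|w\|^2}{2r}\le\frac{V\kappa^4}{r}.$$

By Chebyshev's inequality, the event $G=\{g_1\le-\kappa^2/4,\ g_2\ge\kappa^2/4\}$ fails with probability at most $32V/r$. Its complement contributes at most $32TV/r\le96V/\eta$ to the risk.

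**The error on $G$.** If $\widehat\tau=\tau+u$ with $u\ge1$, then $\sum_{\tau<t\le\tau+u}Z_t\le0$. If $\widehat\tau=\tau-u$, then $\sum_{\tau-u<t\le\tau}Z_t\ge0$. On $G$, in either case, the corresponding $u$ centered variables $4(Z_t-g_j)/\kappa^2$ have a sum of absolute value at least $u$.

Conditionally on $(w,z)$, apply Lemma 4 to the two walks running away from $\tau$, each extended by further i.i.d. steps. Their step variances are at most $16\rho\|w\|^2/\kappa^4$, so

$$\mathbb E\big[|\widehat\tau-\tau|\mathbf 1_G\big]\le2\cdot192\cdot16\,V.$$

The total risk is thus at most $CV/\eta$. Combining this with (6) and the trivial bound $|\widehat\tau-\tau|\le T$ proves the proposition. $\square$
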